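# Learning Orthogonality: The Iteration Complexity of EM-ePCA

Claude

*Autonomous unpublished manuscript*

**Abstract**

The EM-ePCA algorithm of Ahn, Oh and Choi produces orthogonal directions without ever orthogonalizing them. In its limiting form, it only inverts triangular parts of Gram matrices. We ask how many steps this mechanism needs, and isolate it from the effect of eigenvalue gaps by taking data whose leading eigenvalues coincide. For $n$ directions and an initial matrix of condition number at most $\kappa$, where $2\le\kappa\le n$, we show that the worst case is $\Theta(\log\kappa\cdot\log n)$ steps. The upper bound comes from a reverse Hadamard inequality, which yields a global linear rate independent of the dimension. The lower bound comes from a phase that one step can change by at most $\pi/2$. In addition, we show that Wilson's algorithm for spectral factorization obeys the same product law.

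*Key words:* EM algorithm, Gram–Schmidt process, Hadamard inequality, Newton's method, PCA, Spectral factorization

## 1 Introduction

The EM algorithm for principal component analysis (EM-PCA) [16] finds a basis of the principal subspace, and that basis is generally oblique. Ahn, Oh and Choi [2], building on [1], replaced the reconstruction error by an *integrated-squared-error* (ISE) whose minimizers are the principal directions themselves. The limiting case of their algorithm, EM-ePCA, differs from EM-PCA only in that two Gram matrices are replaced by their triangular parts. Their experiments show the directions becoming orthogonal, but they give no rate.

In this paper we ask how fast a triangular part creates orthogonality. One step turns out to perform the projections of the modified Gram–Schmidt process in *reverse order*. When the leading eigenvalues coincide, it is easy to see that each step settles at least one more column, so $n-1$ steps suffice. We show that the true order is $\log\kappa\cdot\log n$. In particular, the two logarithms multiply.

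Three lines of earlier work are close to ours.

- Guarantees for parallel PCA methods [10, 14] require eigenvalue gaps and treat the components one after another, so their bounds grow at least linearly in $n$.
- Detherage and Shah [8, 9] analyzed orthogonalization by *randomly* chosen pairwise projections. Our determinant potential is the one in [8], but their estimates rely on averaging over the random pair.
- Up to column scaling, our iteration is Newton's method for triangular factorization, studied by Wilson [17] and Anderson [3]. Convergence of Wilson's algorithm and its eventual quadratic rate are classical. To our knowledge, its worst-case number of iterations had not been determined.

Sec. 2 recalls the algorithms, and Sec. 3 states the main theorem. Sec. 4 analyzes one step and proves the reverse Hadamard inequality. Slow initializations are constructed in Sec. 5, and Wilson's algorithm is treated in Sec. 6. Sec. 7 concludes, and the Appendix proves the main theorem.

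## 2 EM-PCA and EM-ePCA

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the spectral, Frobenius and trace norms, and $\kappa(B)$ for the ratio of the extreme singular values of $B$. Let $X\in\mathbb R^{m\times N}$ be the centered data, $A\in\mathbb R^{m\times n}$ and $S\in\mathbb R^{n\times N}$, with $n\ge2$. The ISE is $\sum_kc_k\mathcal J_k$, where $c_k>0$,

$$\mathcal J_k=\|X-AI_kS\|_F^2,$$

and $I_k$ is the projection onto the first $k$ coordinates. Let $\mathsf L_T$ and $\mathsf U_T$ keep the lower and upper triangular parts of a matrix, including the diagonal. The limit $c_{k+1}/c_k\to0$ gives the algorithm that we study.

**Algorithm Outline: EM-ePCA (limiting case) [2]**

**E-step**
$$S=[\mathsf L_T(A^TA)]^{-1}A^TX .$$

**M-step**
$$\widehat A=XS^T[\mathsf U_T(SS^T)]^{-1}.$$

Deleting $\mathsf L_T$ and $\mathsf U_T$ gives EM-PCA. In terms of the map

$$\mathsf O(B)=B\,[\mathsf U_T(B^TB)]^{-1},$$

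the updates are $S^T=X^T\mathsf O(A)$ and $\widehat A=X\mathsf O(S^T)$. We count each update as one step and denote the successive factors by $B_0=A_0$, $B_1=S^T$, $B_2=\widehat A$, and so on.

We call the problem *flat* if $A_0$ has full column rank, $\|X\|=1$ and $XX^TA_0=A_0$. White data, $XX^T=I$, give a flat problem for every full-rank $A_0$. In a flat problem $X$ and $X^T$ act isometrically on the iterates, so

$$B_t=\mathsf O^t(A_0)\quad(t\text{ even}),\qquad B_t=X^T\mathsf O^t(A_0)\quad(t\text{ odd}). \tag{1}$$

The minimum of $\mathcal J_k$ is then $\|X\|_F^2-k$. The subspaces are optimal from the start, and only orthogonality remains to be learned.

## 3 Orthogonality Defect

Let $B=[b_1,\dots,b_n]$ have full column rank, and let $F_k=\operatorname{span}(b_1,\dots,b_k)$.

**Definition 1 (Orthogonality Defect and Basis Constant)** *The orthogonality defect and the basis constant of $B$ are*

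$$\Phi(B)=\log\frac{\prod_k\|b_k\|^2}{\det B^TB}=\sum_{k=1}^n\log\frac{\|b_k\|^2}{\operatorname{dist}(b_k,F_{k-1})^2},\qquad \beta(B)=\max_{1\le k\le n}\ \max_{c\ne0}\frac{\|BI_kc\|}{\|Bc\|}.$$

Both are unchanged by column scaling. We have $1\le\beta(B)\le\kappa(B)$, and $\Phi(B)=0$ exactly when the columns are orthogonal. A nontrivial projection and its complement have the same norm, so

$$\beta(B)=\max_{1\le k<n}\ \max_{0\ne w\in\operatorname{span}(b_{k+1},\dots,b_n)}\frac{\|w\|}{\operatorname{dist}(w,F_k)}. \tag{2}$$

From (2) and the definition we get

$$\Phi(B)\le2n\log\beta(B),\qquad |c_k|\,\|b_k\|\le2\beta(B)\,\|Bc\|\quad\text{for all }c,\,k. \tag{3}$$

Write $\Phi_t=\Phi(B_t)$, and let $\mathcal E_t$ be the excess of $\mathcal J_n$ over its minimum just after step $t+1$.

**Theorem 1 (Main Theorem)**

*(a) Consider a flat problem, and let $h=1+\log\beta(A_0)\le1+\log\kappa(A_0)$. For all $t\ge0$,*

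$$\Phi_{t+1}\le\Big(1-\frac1{134h}\Big)\Phi_t,\qquad \frac{\Phi_t}{136h}\le\mathcal E_t\le\Phi_t. \tag{4}$$

*For $0<\varepsilon\le1$, we have $\Phi_t\le\varepsilon$ whenever*

$$t\ge134\,h\log n+4h+\log_2\log_2(2/\varepsilon)+3 .$$

*(b) There is an absolute constant $n_0$ with the following property. If $n\ge n_0$ and $2\le\kappa\le n$, then some $A_0\in\mathbb R^{n\times n}$ with $\kappa(A_0)\le\kappa$ gives, on white data,*

$$\Phi_t\ge\sqrt n\quad\text{and}\quad\mathcal E_t\ge n^{1/3}\qquad\text{for all }t\le10^{-6}\log\kappa\,\log n .$$

*Proof.* See Appendix.

**Remarks**

- For any fixed accuracy, the worst-case number of steps is $\Theta(\log\kappa\log n)$, whether accuracy is measured by orthogonality or by reconstruction error. The constants have not been optimized.
- In a flat problem, EM-PCA minimizes $\mathcal J_n$ at its first step. The whole count is therefore the cost of the triangular operators.
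- The proof shows that every $\mathcal J_k$ has excess at most $\mathcal E_t$. Thus (a) also bounds the excess ISE of these iterates for any weights.
- The map $\mathsf O$ preserves each $F_k$, so the directions converge to the Gram–Schmidt basis of $A_0$.
- Newton's iteration for the polar factor acts on each singular value separately [12, Ch. 8], and reaches fixed spectral-norm accuracy in a dimension-free number of steps. The triangular iteration can need order $\log n$ steps to bring $\Phi$ below one even when $\kappa=2$.

## 4 The Triangular Step

### 4.1 Reversed Gram–Schmidt Process

It is convenient to analyze a slightly more general map. Let $U$ be the upper triangular matrix with $U+U^T=I+B^TB$, and put

$$\mathsf N(B)=BU^{-1}.$$

If $D=\operatorname{diag}(B^TB)$ and $\bar B=BD^{-1/2}$ is $B$ with normalized columns, then

$$\mathsf O(B)=\mathsf N(\bar B)\,D^{-1/2}. \tag{5}$$

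**Lemma 1** *Let $Y=\mathsf N(B)$ have columns $y_k$, and let $Q_k=I-b_kb_k^T/U_{kk}$. Then:*

1. *$U_{kk}\,y_k=Q_1\cdots Q_{k-1}b_k$, and $I-\sum_{i\le k}y_ib_i^T=Q_1\cdots Q_k$.*
2. *$Y^TY=I-(I-U^{-1})^T(I-U^{-1})\preceq I$.*
3. *$\beta(Y)\le\beta(B)$.*

*Proof.* Let $M_k=I-\sum_{i\le k}y_ib_i^T$. Column $k$ of $YU=B$ reads $U_{kk}y_k=M_{k-1}b_k$. Hence $M_k=M_{k-1}Q_k$, which proves 1. Statement 2 follows from $Y^TY=U^{-T}(U+U^T-I)U^{-1}$.

For 3, note that $\|Q_i\|\le1$, because $U_{ii}=(1+\|b_i\|^2)/2$. The first $k$ columns of $Y$ span $F_k$. By 1, every $y\in\operatorname{span}(y_{k+1},\dots,y_n)$ equals $Q_1\cdots Q_kw$ for some $w\in\operatorname{span}(b_{k+1},\dots,b_n)$. Then $y-w\in F_k$ and $\|y\|\le\|w\|$, so the ratio in (2) cannot increase. ∎

For unit columns, the $Q_i$ are orthogonal projections. Modified Gram–Schmidt projects $b_k$ against $b_1,\dots,b_{k-1}$, for $k=2,\dots,n$. By statement 1, the map $\mathsf O$ runs this list backwards. Identities of this kind are familiar from the analysis of Gram–Schmidt [5], and statement 3 is analogous to the monotonicity of Hewer's iteration [13].

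### 4.2 Reverse Hadamard Inequality

Hadamard's inequality states that $\det G\le\prod_kG_{kk}$ for a Gram matrix $G$. We need a converse for contractions, with an exponent that does not depend on $n$. For $0\prec G\preceq I$, put

$$r=\operatorname{tr}(I-G),\qquad \delta=\sum_k\log(1/G_{kk})\ \ge\ r .$$

**Theorem 2 (Reverse Hadamard Inequality)** *Let $B$ have full column rank, with $G=B^TB\preceq I$, and let $h\ge1+\log\beta(B)$. Then*

$$-\log\det G\le132\,h\,r+2\delta. \tag{6}$$

*In particular,*

$$\det G\ \ge\ \Big(\prod_kG_{kk}\Big)^{134h}. \tag{7}$$

*If also $G_{kk}\ge e^{-2(h-1)}$ for all $k$, then $-\log\det G\le136\,h\,r$.*

We use Arveson's distance formula [4]. It states that the spectral-norm distance from a square matrix $\Psi$ to the upper triangular matrices is $\max_k\|(I-I_k)\Psi I_k\|$. The first part of the proof uses the conjugation method of [7], and is analogous to the fact that a Helson–Szegő weight has logarithm in BMO. The resolvent in the second part is borrowed from proofs of the weak-type inequality for conjugate functions, as in [15].

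*Proof.* Let $\beta=\beta(B)$ and $\Psi=-\log G\succeq0$. We must bound $\operatorname{tr}\Psi$.

We first show that $\Psi$ is close to a triangular matrix. The function $H(z)=G^zI_kG^{-z}$ is entire, and its norm depends only on $\operatorname{Re}z$. This norm is at most $1$ when $\operatorname{Re}z=0$ and at most $\beta$ when $\operatorname{Re}z=\pm\frac12$. The three-lines theorem gives $\|H(z)\|\le\beta^{1/h}\le e$ on $|z|=1/(2h)$. By Cauchy's estimate,

$$\|I_k\Psi-\Psi I_k\|=\|H'(0)\|\le2eh\le6h .$$

Arveson's formula now provides an upper triangular $T$ with $\|\Psi-T\|\le6h$. For strictly upper triangular $Z_0$ we have $\operatorname{tr}(TZ_0)=0$, and hence

$$|\operatorname{tr}(\Psi Z_0)|\le6h\,\|Z_0\|_1. \tag{8}$$

The second inequality in (3) gives $(G^{-1})_{kk}G_{kk}\le4\beta^2$. By concavity of the logarithm,

$$\Psi_{kk}\le\log\big((G^{-1})_{kk}\big)\le2h+\log(1/G_{kk}). \tag{9}$$

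Next we construct a triangular test matrix. Let $P$ be the spectral projection of $G$ for the eigenvalues below $\frac12$, and let $s$ be its rank. Since $-\log\lambda\le2(1-\lambda)$ on $[\frac12,1]$,

$$s\le2r,\qquad\operatorname{tr}\big(\Psi(I-P)\big)\le2r. \tag{10}$$

Let $\Gamma$ be upper triangular with $\Gamma+\Gamma^T=4P$, so that $\|\Gamma\|_F^2\le8s$. The symmetric part of $I+\Gamma$ is at least $I$. Hence $(I+\Gamma)^{-1}$ has norm at most $1$ and positive definite symmetric part. Define the upper triangular matrix

$$Z=\Gamma^2(I+\Gamma)^{-1}=\Gamma-I+(I+\Gamma)^{-1}.$$

The second expression gives $\frac12(Z+Z^T)\succeq2P-I$. The first gives $\|Z\|_1\le\|\Gamma\|_F^2\le8s$ and $0\le Z_{kk}\le2P_{kk}\le2$. Thus $\sum_kZ_{kk}\le2s$, and the strictly upper part of $Z$ has trace norm at most $10s$. By (8) and (9),

$$\operatorname{tr}\big(\Psi(2P-I)\big)\le\operatorname{tr}(\Psi Z)\le60hs+4hs+2\delta .$$

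Adding $2\operatorname{tr}(\Psi(I-P))$ and using (10) gives $\operatorname{tr}\Psi\le128hr+4r+2\delta$. This implies (6), and (7) follows from $r\le\delta$.

Finally, $-\log x\le(1-x)(1-\log x)$ on $(0,1]$. The additional hypothesis therefore gives $\delta\le2hr$, and (6) yields the last claim. ∎

### 4.3 Decrease of the Defect

**Corollary 1** *Let $B$ have full column rank, $\Phi=\Phi(B)$ and $h\ge1+\log\beta(B)$. Then $\beta(\mathsf O(B))\le\beta(B)$, and*

$$\Phi(\mathsf O(B))\le\min\Big\{\Big(1-\frac1{134h}\Big)\Phi,\ \ \Phi-1+e^{-\Phi}\Big\}. \tag{11}$$

*Proof.* By (5), we may replace $\mathsf O(B)$ by $Y=\mathsf N(\bar B)$. Lemma 1 gives $\beta(Y)\le\beta(B)$ and $G=Y^TY\preceq I$. Here $U$ has unit diagonal, so $-\log\det G=\Phi$ and $\Phi(Y)=\Phi-\delta$. Inequality (7) gives $\delta\ge\Phi/(134h)$. The eigenvalues of $G$ lie in $(0,1]$, so also $\delta\ge r\ge1-\det G$. ∎

The corollary applies to arbitrary data as well. Suppose that the factor $X^T$ or $X$ used in step $t+1$ has finite condition number $\chi_t$ on the span of $B_t$. It changes each ratio of lengths in Definition 1 by a factor of at most $\chi_t$. With $h_t=1+\log\beta(B_t)$, we obtain

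$$h_{t+1}\le h_t+\log\chi_t,\qquad\Phi_{t+1}\le\Big(1-\frac1{134h_t}\Big)\Phi_t+2n\log\chi_t. \tag{12}$$

## 5 Slow Initializations

Our examples are triangular Toeplitz matrices whose symbols have moderate modulus but large phase. Suppose that $w$ is analytic and has no zeros on the closed unit disc, with $w(0)>0$. Then $\arg w$ denotes the continuous argument that vanishes at $0$. We write $\mathrm i$ for the imaginary unit.

**Lemma 2** *Let $x$ be sufficiently large and $2\le\kappa\le x^{100}$. There are a number $K\le\min(\sqrt\kappa,x)$ and a real polynomial $w_0$ of degree $d\le4x^6$ such that $w_0(0)=1$, $K^{-1}\le|w_0|\le K$ on the closed disc, and*

$$\arg w_0(\mathrm i)\ge\frac\pi2\big(1+10^{-4}\log\kappa\,\log x\big).$$

*Proof.* Take the truncated arctangent series

$$p(z)=\sum_{0\le j<\lfloor x\rfloor}\frac{(-1)^jz^{2j+1}}{2j+1}.$$

On the disc $|p|\le x$, and $\operatorname{Im}p(\mathrm i)\ge\frac12\log x$. Moreover,

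$$\operatorname{Re}p(\mathrm ie^{\mathrm i\theta})=-\sum_{0\le j<\lfloor x\rfloor}\frac{\sin(2j+1)\theta}{2j+1}.$$

The partial sums of $\sum_k(\sin k\theta)/k$ are classically bounded by $2$ in absolute value. Subtracting the even terms and using the maximum principle gives $|\operatorname{Re}p|\le3$ on the disc.

Put $a=10^{-3}\log\kappa$, $L=\lceil x^5\rceil$ and $w_0=(1+ap/L)^L$. Since $|ap|\le x^2$, the polynomial $w_0$ has no zeros on the disc, and

$$|\log w_0-ap|\le|ap|^2/L\le1/x .$$

For large $x$, all the claims follow with $K=e^{3a+1/x}$. ∎

Write $f[s]$ for the $s$th Fourier coefficient of a function on the unit circle, and $T_n(f)$ for the $n\times n$ matrix with entries $f[j-i]$. Our initialization is

$$A_0=T_n(w_0)^{-1}=T_n(1/w_0),\qquad\kappa(A_0)\le K^2\le\kappa. \tag{13}$$

Far from the upper left corner, the iterates will be described by a scalar recursion. Given $w_t$, let $g_s$ be the Fourier coefficients of $|w_t|^{-2}$, and set

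$$u_t(z)=\sum_{s\ge0}\frac{g_s}{g_0}z^s,\qquad w_{t+1}=u_tw_t. \tag{14}$$

On the circle, $2\operatorname{Re}u_t=1+|w_t|^{-2}/g_0$. Hence $\operatorname{Re}u_t>0$ on the closed disc. Wilson [17] used this kind of positivity to show that no zeros enter the disc. It also limits the speed of the iteration:

$$|\arg w_{t+1}-\arg w_t|<\pi/2. \tag{15}$$

The function $w_t|w_t|^{-2}=1/\overline{w_t}$ has no positive frequencies. Therefore

$$w_{t+1}[s]=-\sum_{l\ge1}\frac{g_l}{g_0}\,w_t[s+l]\qquad(s\ge1). \tag{16}$$

Thus every $w_t$ is a real polynomial of degree at most $d$, with $w_t(0)=1$. Orthogonality corresponds to $w_t=1$. By (15) and Lemma 2, approaching it takes order $\log\kappa\log x$ steps. The Appendix transfers this obstruction to finite matrices.

## 6 Link with Newton's Method and Spectral Factorization

Let $\kappa^{-2}I\preceq M\preceq I$ and $h=1+\log\kappa$. Newton's method for the Cholesky equation $R^TR=M$, started at $R_0=I$, finds the upper triangular solution of

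$$R_{t+1}^TR_t+R_t^TR_{t+1}=M+R_t^TR_t .$$

Put $G_t=R_t^{-T}MR_t^{-1}$. Then $R_{t+1}=U_tR_t$, where $U_t$ is upper triangular and $U_t+U_t^T=I+G_t$. Thus the matrices $M^{1/2}R_t^{-1}$ are the iterates of $\mathsf N$.

By Lemma 1, $G_t\preceq I$ and the basis constants stay at most $\kappa$. Each step divides $\operatorname{dist}(b_k,F_{k-1})$ by $(U_t)_{kk}\le1$, so $(G_t)_{kk}\ge\kappa^{-2}$. Each step also lowers $-\log\det G_t$ by $-2\sum_k\log(U_t)_{kk}\ge\operatorname{tr}(I-G_t)$. The last claim of Theorem 2 now gives

$$-\frac1n\log\det G_t\le2h\,e^{-t/(136h)}. \tag{17}$$

Since (17) does not depend on $n$, it passes to the stationary limit. Let $f$ be a real even trigonometric polynomial of degree at most $d$, with $\kappa^{-2}\le f\le1$. Its spectral factor is the polynomial $w$ with $|w|^2=f$, $w(0)>0$ and no zeros in the closed disc. Wilson's algorithm [17], started at $\omega_0=1$, is

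$$\omega_{t+1}=v_t\omega_t,\qquad 2\operatorname{Re}v_t=1+f/|\omega_t|^2\ \text{ on the circle},$$

where $v_t$ is analytic and $v_t(0)$ is real. Each $\omega_t$ is a polynomial of degree at most $d$ with no zeros in the closed disc [17].

**Theorem 3** *For $0<\varepsilon\le1$, Wilson's algorithm satisfies $\|\omega_t/w-1\|_\infty\le\varepsilon$ whenever*

$$t\ge136\,h\log\big(8h\kappa^2(d+1)/\varepsilon^2\big).$$

*If $d$ is sufficiently large and $2\le\kappa\le d$, then some such $f$ has $\|\omega_t/w-1\|_\infty\ge1$ for all $t\le10^{-6}\log\kappa\log d$. In this range, the worst-case count for any fixed $\varepsilon<1$ is therefore $\Theta(\log\kappa\log d)$.*

*Proof.* Let $f_t=f/|\omega_t|^2$ and $q_t=1-1/v_t$. Then $f_{t+1}=1-|q_t|^2\le1$. Put $\phi_t=-\int\log f_t$, where the integral is over the circle with normalized measure.

Run Newton's method on $M=T_n(f)$. We claim that $\|G_t-T_n(f_t)\|_F=O(1)$ as $n\to\infty$, for each fixed $t$. This holds at $t=0$. If it holds at $t$, then $\|U_t-T_n(v_t)\|_F=O(1)$. Both of these matrices have symmetric part at least $\frac12I$, so their inverses have norm at most $2$. Hence $\|I-U_t^{-1}-T_n(q_t)\|_F=O(1)$. The coefficients of $q_t$ decay exponentially, so

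$$\|T_n(q_t)^TT_n(q_t)-T_n(|q_t|^2)\|_F=O(1).$$

Statement 2 of Lemma 1 gives the claim at $t+1$.

Szegő's theorem [11] states that $n^{-1}\log\det T_n(f)\to\int\log f$ for continuous positive $f$ (see also [6]). Together with the claim, it gives

$$-\frac1n\log\det G_t\ \longrightarrow\ -\int\log f+2\sum_{s<t}\log v_s(0)=\phi_t .$$

By (17), $\phi_t\le2he^{-t/(136h)}$.

The function $w/\omega_t$ has modulus at most $1$ and equals $e^{-\phi_t/2}$ at the origin. Hence $\int|1-w/\omega_t|^2\le2-2e^{-\phi_t/2}\le\phi_t$. Since $\omega_t-w$ has degree at most $d$,

$$\|\omega_t-w\|_\infty\le\sqrt{(d+1)\phi_t}\,\|\omega_t\|_\infty\le\sqrt{(d+1)\phi_t}\,\big(1+\|\omega_t-w\|_\infty\big).$$

For the stated $t$, the square root is at most $\varepsilon/(2\kappa)$. Thus $\|\omega_t-w\|_\infty\le\varepsilon/\kappa$, and $|w|\ge1/\kappa$ gives the upper bound.

For the lower bound, apply Lemma 2 with $x=d^{1/100}$, and take $w=w_0/K$ and $f=|w|^2$. Each $v_s$ has positive real part, so $|\arg\omega_t|\le t\pi/2$. For the stated $t$, it follows that $\arg(\omega_t/w)(\mathrm i)\le-\pi/2$. This is impossible if $|\omega_t/w-1|<1$ throughout the closed disc. ∎

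## 7 Conclusions

On flat problems, the triangular operators of EM-ePCA create orthogonality at a global linear rate that does not depend on the dimension. The resulting count of $\log\kappa\cdot\log n$ steps is attained, and Wilson's algorithm has the same worst-case behavior. The upper bounds hold for every $\kappa$, while the matching lower bounds are proved for $\kappa$ at most the dimension or degree. For general spectra we have proved only the one-step estimate (12), and the algorithm with finite weight ratios is not covered.

## Appendix: Proof of Main Theorem

We first show that the scalar recursion (14) describes the finite iterates. Start from (13), and fix the column scaling by

$$A_{t+1}=\mathsf O(A_t)D_t,\qquad D_t=\operatorname{diag}(A_t^TA_t),\qquad V_t=A_t^{-1}.$$

Then $A_t$ is unit upper triangular and differs from $\mathsf O^t(A_0)$ only by column scaling. Its leading blocks do not depend on $n$, so we may let column indices tend to infinity.

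**Lemma 3** *Let $C=10^4K^{10}d^4$ and $\eta=1/(48K^3d^2)$. For all $t\ge0$ and $1\le i\le j$,*

$$|V_t(i,j)-w_t[j-i]|\le C^{t+1}e^{-\eta j}. \tag{18}$$

*Proof.* Let $a_k$ be the columns of $A_t$, and $G=A_t^TA_t$. By (5), $A_{t+1}=\mathsf N(\bar A_t)D_t^{1/2}$. Lemma 1 and (3) then give, for all $t$ and $n$,

$$1\le\|a_k\|\le\|A_t\|\le K,\qquad\beta(A_t)\le K^2,\qquad|V_t(i,j)|\le2K^2. \tag{19}$$

We have $V_{t+1}=D_t^{-1}\mathsf U_T(G)V_t$, and $GV_t=A_t^T$ is lower triangular. Thus

$$V_{t+1}(i,j)=-\sum_{l<i}\frac{G_{il}}{G_{ii}}\,V_t(l,j)\qquad(i<j). \tag{20}$$

In particular, $V_t(i,j)=0$ whenever $j-i>d$. So (18) only needs proof for $1\le j-i\le d$.

We use induction on $t$, the case $t=0$ being exact. Assume (18) at $t$, and write $\mu=C^{t+1}$. Letting $j\to\infty$ gives $|w_t[s]|\le2K^2$. Next apply $\|V_tc\|\ge\|c\|/K$ to a finitely supported vector $c$, and shift its support to infinity. This shows that convolution by $w_t$ is bounded below by $1/K$ on $\ell^2(\mathbb Z)$. Hence $|w_t|\ge1/K$ on the circle, and also on the disc, where $w_t$ has no zeros.

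For $|z|\le e^{1/d}$ we have $|w_t'(z)|\le6K^2d^2$. Since $e^{2\eta}-1\le4\eta$, it follows that $|w_t(z)|\ge1/(2K)$ for $|z|\le e^{2\eta}$. Write $1/w_t=\sum_{s\ge0}\alpha_sz^s$. Cauchy's estimate gives $|\alpha_s|\le2Ke^{-2\eta s}$, so

$$\sum_{s\ge0}|\alpha_s|e^{\eta s}\le4K/\eta. \tag{21}$$

Let $\alpha^{(j)}\in\ell^2(\mathbb Z)$ have entry $\alpha_{j-l}$ at each $l\le j$, and zeros elsewhere. Then $\langle\alpha^{(i)},\alpha^{(l)}\rangle=g_{i-l}$ and $1\le g_0\le K^2$. We compare $a_j$, extended by zeros, with $\alpha^{(j)}$ through the identity

$$A_t-T_n(1/w_t)=-A_t\big(V_t-T_n(w_t)\big)T_n(1/w_t).$$

Column $l$ of the middle factor has norm at most $d\mu e^{-\eta l}$. By (19) and (21), column $j$ of the left side has norm at most $4K^2d\mu e^{-\eta j}/\eta$. The part of $\alpha^{(j)}$ at indices $l\le0$ has norm at most $4Ke^{-\eta j}/\eta$. Therefore

$$\|a_j-\alpha^{(j)}\|\le\Delta e^{-\eta j},\qquad\Delta=8K^2d\mu/\eta .$$

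For $j>d$ and $j-d\le l\le i<j$, this gives

$$|G_{il}-g_{i-l}|\le2K\Delta e^{-\eta(j-d)}\le6K\Delta e^{-\eta j}.$$

For such $i$ and $j$, compare (20) with (16) term by term. There are at most $d$ terms, each of the form $\xi\nu/\zeta$ with $|\xi|\le K^2$, $|\nu|\le2K^2$ and $\zeta\ge1$. On this region the partial derivatives in $\xi$, $\zeta$ and $\nu$ are bounded by $2K^2$, $2K^4$ and $K^2$. Hence

$$|V_{t+1}(i,j)-w_{t+1}[j-i]|\le d\,(24K^5\Delta+K^2\mu)\,e^{-\eta j}\le C\mu e^{-\eta j}.$$

Letting $j\to\infty$ gives $|w_{t+1}[s]|\le2K^2$. For the remaining indices $j\le d$, the error is thus at most $4K^2\le C\mu e^{-\eta j}$. ∎

**Proof of Main Theorem.** (a) By (1) and Corollary 1, $\beta(B_t)\le\beta(A_0)$ for all $t$. So (11) holds at every step with the same $h$, which proves the first inequality in (4).

For the second, consider an E-step with $A=B_t$. The M-step is its transpose. Column scaling of $A$ does not change $AI_kS$, so we may assume unit columns. With $Y=\mathsf N(A)$, Lemma 1 gives

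$$X-AI_kS=Q_k\cdots Q_1X .$$

The $Q_i$ are orthogonal projections, and flatness gives $\|X^Ty_k\|=\|y_k\|$. With $\mathcal J_0=\|X\|_F^2$, we obtain

$$\mathcal J_{k-1}-\mathcal J_k=\|b_k^TQ_{k-1}\cdots Q_1X\|^2=\|y_k\|^2 .$$

The excess of $\mathcal J_k$ is therefore $\sum_{i\le k}(1-G_{ii})$, where $G=Y^TY\preceq I$. In particular,

$$\mathcal E_t=\operatorname{tr}(I-G)\le-\log\det G=\Phi_t .$$

Since $y_k-b_k\in F_{k-1}$, equation (2) gives $G_{kk}\ge\beta(A_0)^{-2}$. The last claim of Theorem 2 yields $\Phi_t\le136h\,\mathcal E_t$.

We now count the steps in three phases, using (11).

1. By (3), $\Phi_0\le2nh$. After $\lceil134h\log n\rceil$ steps, the defect is at most $2h$.
2. While the defect is at least $1$, each step lowers it by at least $1-e^{-1}>\frac12$. After $\lceil4h\rceil$ further steps, it is at most $1$.
3. From then on, $\Phi_{t+1}\le\Phi_t-1+e^{-\Phi_t}\le\Phi_t^2/2$. After $j$ further steps, the defect is at most $2\cdot2^{-2^j}$.

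Taking $j=\lceil\log_2\log_2(2/\varepsilon)\rceil$ proves (a).

(b) Apply Lemma 2 with $x=n^{1/100}$, and take $A_0$ from (13). Let $t\le10^{-6}\log\kappa\log n$. By (15), $\arg w_t(\mathrm i)\ge\pi/2$. If $\sum_{s\ge1}|w_t[s]|<1$, then $\operatorname{Re}w_t>0$ on the closed disc, which contradicts this. Hence $|w_t[s]|\ge1/d$ for some $1\le s\le d$.

We have $K\le x$ and $d\le4x^6$, so $\eta\ge n^{-0.15}/768$. Also $(t+1)\log C=O(\log^3n)$, because $\kappa\le n$. For $n\ge n_0$ and $j>n/2$, we thus have $j>d$, and the error in (18) is at most $1/(2d)$. Therefore $|V_t(j-s,j)|\ge1/(2d)$.

Let $e_j$ be the $j$th coordinate vector. Applying (3) and (19) to $e_j-a_j=\sum_{i<j}V_t(i,j)\,a_i$ gives

$$\|a_j-e_j\|\ge\frac1{4K^2d}\ge\frac{n^{-0.08}}{16}.$$

Since $A_t$ is unit upper triangular,

$$\Phi_t=\sum_j\log\big(1+\|a_j-e_j\|^2\big)\ge\frac n2\log\Big(1+\frac{n^{-0.16}}{256}\Big)\ge\sqrt n$$

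for $n\ge n_0$. Finally, (4) gives $\mathcal E_t\ge\sqrt n/\big(136(1+\log n)\big)\ge n^{1/3}$, after enlarging $n_0$ if necessary. ∎

## References

[1] J.-H. Ahn and J.-H. Oh. A constrained EM algorithm for principal component analysis. *Neural Computation*, 15(1):57–65, 2003.

[2] J.-H. Ahn, J.-H. Oh, and S. Choi. Learning principal directions: Integrated-squared-error minimization. *Neurocomputing*, 70:1372–1381, 2007.

[3] B. D. O. Anderson. Covariance factorization via Newton–Raphson iteration. *IEEE Transactions on Information Theory*, 24(2):183–187, 1978.

[4] W. Arveson. Interpolation problems in nest algebras. *Journal of Functional Analysis*, 20:208–233, 1975.

[5] Å. Björck. Numerics of Gram–Schmidt orthogonalization. *Linear Algebra and its Applications*, 197–198:297–316, 1994.

[6] A. Böttcher and B. Silbermann. *Introduction to Large Truncated Toeplitz Matrices*. Springer, 1999.

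[7] R. R. Coifman, R. Rochberg, and G. Weiss. Factorization theorems for Hardy spaces in several variables. *Annals of Mathematics*, 103:611–635, 1976.

[8] I. Detherage and R. Shah. A Kaczmarz-inspired method for orthogonalization. arXiv:2411.16101, 2024.

[9] I. Detherage and R. Shah. Matrix factorizations with uniformly random pivoting. arXiv preprint, 2025.

[10] I. Gemp, B. McWilliams, C. Vernade, and T. Graepel. EigenGame: PCA as a Nash equilibrium. In *International Conference on Learning Representations*, 2021.

[11] U. Grenander and G. Szegő. *Toeplitz Forms and Their Applications*. University of California Press, 1958.

[12] N. J. Higham. *Functions of Matrices: Theory and Computation*. SIAM, 2008.

[13] G. Hewer. An iterative technique for the computation of the steady state gains for the discrete optimal regulator. *IEEE Transactions on Automatic Control*, 16(4):382–384, 1971.

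[14] F. Liao, W. Su, and A. Kyrillidis. Provable model-parallel distributed principal component analysis with parallel deflation. arXiv:2502.17615, 2025.

[15] N. Randrianantoanina. Hilbert transform associated with finite maximal subdiagonal algebras. *Journal of the Australian Mathematical Society A*, 65:388–404, 1998.

[16] S. T. Roweis. EM algorithms for PCA and SPCA. In *Advances in Neural Information Processing Systems*, volume 10, pages 626–632, 1998.

[17] G. Wilson. Factorization of the covariance generating function of a pure moving average process. *SIAM Journal on Numerical Analysis*, 6(1):1–7, 1969.
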